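\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dTV}{d_{TV}}
\newcommand{\fl}{\mathfrak{m}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{restated}[1]
 {\par\medskip\noindent\textbf{Theorem~\ref{#1}} (restated).\itshape}
 {\par\medskip}

\begin{document}

\title{\Large\textbf{On the Distance from Uniformity after One Layer\\ of Unitary, Orthogonal or Symplectic Gates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
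\maketitle

\begin{abstract}
The output distribution of a Haar-random circuit from a classical compact group $G$ lies at an asymptotically constant total variation distance $M_G$ from the uniform distribution. This constant sets the accuracy up to which such circuits are hard to learn. We ask whether $M_G$ is a floor: if only the last layer of gates is random, can a well-chosen input state stay closer to uniform than a Haar-random one? For the unitary group it cannot. For every pure state of $n$ qubits, one layer of Haar-random single-qubit gates gives expected distance at least $1/e-5/\sqrt n$, and distance at least $1/e-o(1)$ with probability $1-\exp(-n^{\Omega(1)})$. The constant $1/e$ is optimal, and the previous bound for arbitrary states was $1/4$, in expectation. More generally, the Porter--Thomas law is asymptotically the flattest possible for every convex measure of non-uniformity. For orthogonal and symplectic layers with gates of any fixed size, the floor lies strictly below $M_G$. We determine it exactly for gates on one, two and three qubits, using the complex numbers, the quaternions and the octonions.
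\end{abstract}

\tableofcontents

\section{Introduction}

Several uses of random quantum circuits depend on their output distributions being far from uniform. Heavy output generation needs the likelier half of the outcomes to carry well over half of the probability~\cite{AC}. Lower bounds in the statistical query (SQ) model need the uniform distribution to be a bad guess~\cite{Nietner}.

Shaya, Holmes, Hirche and Angrisani~\cite{SHHA} studied this property for the three classical compact groups, extending the unitary calculation of Ref.~\cite{Nietner}. For a Haar-random element of $G$ acting on $n$ qubits, the expected total variation distance between the Born distribution and the uniform distribution converges to
\begin{equation}\label{eq:constants}
M_{SU}=M_{Sp}=\frac1e,\qquad M_{SO}=\sqrt{\frac{2}{\pi e}}.
\end{equation}
Their SQ lower bounds hold for accuracies up to these constants. They also describe the local gates that generate each group, and call for an explanation of when the three groups behave alike and when they differ.

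In this work we ask what the constants in Equation~\eqref{eq:constants} have to do with those local gates. Suppose that only the last layer of a circuit is random, and that an adversary prepares the state entering it, with the aim of making the output look uniform. A Haar-random input achieves $M_G$. \emph{Can the adversary do better?} On two qubits it can: under random single-qubit gates, a Bell state gives expected distance $1/4$, whereas a Haar-random state gives $81/256$. On $n$ qubits the adversary controls $2^n$ amplitudes, against only $O(n)$ random parameters in the layer.

The answer depends on the group. For unitary gates the adversary's advantage vanishes as $n$ grows, so $1/e$ is a lower bound for all states, and hence for random circuits of every depth and architecture. For orthogonal and symplectic gates a constant advantage persists. In particular, the question separates the symplectic group from the unitary group, although their Haar-random states have the same law~\cite{WestSp}.

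\paragraph*{Related works.}
The closest earlier result is due to Aaronson and Chen~\cite[Section 3.5]{AC}. Using the randomness of one final single-qubit gate, they obtain an expected distance of at least $1/4$ and an expected heavy output probability of at least $5/8$. To our knowledge these were the best bounds valid for arbitrary inputs. We replace them by the optimal constants $1/e$ and $(1+\ln2)/2$, and expectation by high probability.

Other results require a circuit that is deep enough to scramble. A constant distance holds with high probability for brickwork circuits of linear depth~\cite{Nietner} and for suitable circuits of logarithmic depth~\cite{SHH}. Sen and Hunter-Jones~\cite{SenHJ} and Hung~\cite{Hung} recently proved that output probabilities of brickwork circuits converge to the Porter--Thomas law at polynomial depth, with linear depth sufficient for a fixed error~\cite{Hung}. Finite-depth corrections are studied in Ref.~\cite{Sauliere}, and West~\cite{WestSQ} extended the SQ bounds to circular and Gaussian ensembles. Our bound is one-sided, and it assumes nothing about depth, design properties or anticoncentration.

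Our main proof adapts an idea of Barthe and Cordero-Erausquin~\cite{BCE}, who followed a real-variable argument of Hu~\cite{Hu}. They show that circular-symmetric plurisubharmonic functions are positively correlated under the complex Gaussian measure, because their correlation is convex along the Ornstein--Uhlenbeck semigroup. We also use the fact that conditioning on a few random sites weakens pair correlations~\cite{RT,BH}, and the level-set iteration of Gromov and Milman~\cite{GM}. Our orthogonal and symplectic examples are modelled on the orthogonal tensors of Li, Nakatsukasa, Soma and Uschmajew~\cite{LNSU}, who used normed division algebras to minimize the spectral norm of real tensors.

\paragraph*{Overview of results and proof ideas.}
Let $L$ be $2^n$ times the probability of a fixed outcome after a random single-qubit layer. Theorem~\ref{thm:floor} says that $t\mapsto\E(L-t)_++5/\sqrt n$ is log-convex, for every input state. Normalization fixes the value and slope of this function at $t=0$. It therefore lies above $e^{-t}$, which is the value of $\E(L-t)_+$ for the Porter--Thomas law.

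To prove log-convexity, we follow the correlation between two neighbouring output probabilities while more and more gates are resampled. Amplitudes are holomorphic in the measurement directions. As a result, the second difference of this correlation is a sum of squares, up to a diagonal error of order $1/n$. We arrange the argument to use only the first moment of $L$, since its higher moments can be exponentially large.

Theorem~\ref{thm:typical} upgrades the bound to almost every layer. Theorem~\ref{thm:real} treats orthogonal and symplectic layers. There a real measurement direction can act as an isometry on a space of fixed dimension, so that the amplitudes of $n$ qubits have the statistics of a small system.

\paragraph*{Organization of the paper.}
Section~\ref{sec:framework} defines the layers and the quantities that we bound. Section~\ref{sec:main} presents the theorems and their consequences, and Section~\ref{sec:discussion} describes what remains open. Appendix~\ref{app:proofs} contains all proofs.

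\section{Framework}\label{sec:framework}

\paragraph*{Notation and ensembles.}
Let $D=2^n$, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For $G\in\{SU,SO,Sp\}$, let $\mathcal S_G$ be the orbit of $\ket{0^n}$ under $SU(D)$, $SO(D)$ or $Sp(D/2)$. It is the unit sphere of $\F^D$, where $\F=\R$ for $G=SO$ and $\F=\mathbb C$ otherwise. A state $\ket\psi$ and a unitary $V$ give the Born distribution $P_{V\psi}(x)=|\bra xV\ket\psi|^2$. The uniform distribution on $\{0,1\}^n$ is $\U$.

For $r\ge2$, let $X_r=r|y_1|^2$, where $y$ is a uniformly random unit vector in $\F^r$. The expected distance from uniformity of a Haar-random state in dimension $r$ is
\[
M_G(r)\coloneqq\E(X_r-1)_+ .
\]
Its limit is $M_G=\E(|z|^2-1)_+$, where $z$ is a standard Gaussian over $\F$ with $\E|z|^2=1$.

\paragraph*{Native layers.}
Let $b$ divide $n$, put $d=2^b$, and split the qubits into $n/b$ blocks of size $b$. A \emph{random $G$-layer} is a tensor product of independent Haar-random gates, one for each block, drawn from
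\[
SU(d)^{\otimes n/b},\qquad SO(d)^{\otimes n/b},\qquad Sp(d/2)\otimes SO(d)^{\otimes(n/b-1)}
\]
for $G=SU,SO,Sp$, respectively. The symplectic layer follows Refs.~\cite{GBC,SHHA}. The gates away from the first block are orthogonal because symplectic gates in those positions would take the circuit out of $Sp(D/2)$.

\begin{definition}[One-layer floor]
For a random $G$-layer $V$ of $b$-qubit gates, set
\[
\fl_G(n,b)\coloneqq\min_{\ket\psi\in\mathcal S_G}\ \E_V\,\dTV(P_{V\psi},\U).
\]
\end{definition}

Averaging over $\ket\psi$ shows that $\fl_G(n,b)\le M_G(D)$. Our question is whether $\fl_G(n,b)\to M_G$ for fixed $b$.

\paragraph*{Excess probability.}
For $t\ge0$ and a distribution $P$ on $\{0,1\}^n$, define
\begin{equation}\label{eq:excess}
T_t(P)\coloneqq\sum_x\Big(P(x)-\frac tD\Big)_+=\max_{A\subseteq\{0,1\}^n}\Big(P(A)-\frac{t|A|}{D}\Big).
\end{equation}
Then $T_1(P)=\dTV(P,\U)$ and $0\le T_t\le1$. Moreover, $T_t(P)$ is $1$-Lipschitz in $t$, and $1$-Lipschitz in $P$ with respect to $\dTV$. In each of our layers all rows of $V$ have the same law, so
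\begin{equation}\label{eq:Theta}
\Theta_\psi(t)\coloneqq\E_V\,T_t(P_{V\psi})=\E(L-t)_+,\qquad L\coloneqq D\,P_{V\psi}(0^n),\qquad \E L=1.
\end{equation}
The average of $\Theta_\psi(t)$ over complex Haar-random states is $(1-t/D)_+^D\le e^{-t}$.

\paragraph*{Learning in the statistical query model.}
A $\tau$-accurate query to $P$ is a function $\phi:\{0,1\}^n\to[-1,1]$, and it may be answered by any number within $\tau$ of $\E_P\phi$. An algorithm $\varepsilon$-learns $P$ if, for all valid answers, it outputs a distribution within total variation distance $\varepsilon$ of $P$.

\begin{lemma}[Lemma 1 in Ref.~\cite{Nietner}]\label{lem:SQ}
Let $P$ be a random distribution, and put
\[
\mathfrak f=\sup_\phi\Pr\big[|\E_P\phi-\E_\U\phi|\ge\tau\big],\qquad
\mathfrak u=\Pr\big[\dTV(P,\U)\le\varepsilon+\tau\big].
\]
If a deterministic algorithm $\varepsilon$-learns a $\beta$ fraction of the ensemble with $q$ many $\tau$-accurate queries, then $(q+1)\mathfrak f\ge\beta-\mathfrak u$.
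\end{lemma}

\section{Main theorems}\label{sec:main}

\paragraph*{The floor for unitary layers.}
Our first theorem compares an arbitrary state with the Porter--Thomas law at every threshold $t$. The case $t=1$ is the total variation distance.

\begin{theorem}[Porter--Thomas floor]\label{thm:floor}
Let $\ket\psi$ be any pure state of $n$ qubits, and let $V$ be a layer of independent Haar-random $SU(2)$ gates. Then
\begin{equation}\label{eq:floor}
\Theta_\psi(t)\ge e^{-t}-\frac5{\sqrt n}\qquad\text{for all }t\ge0.
\end{equation}
For $n\ge25$, the function $\Theta_\psi+5/\sqrt n$ is log-convex on $[0,\infty)$.
\end{theorem}

If the last gate on each qubit of a circuit is an independent Haar-random unitary, of any size, then appending $V$ does not change the law of the circuit. Equation~\eqref{eq:floor} therefore holds for every such circuit and every input. In particular, for all $b$,
\[
\frac1e-\frac5{\sqrt n}\le\fl_{SU}(n,b)\le\frac1e .
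\]

\paragraph*{From averages to typical layers.}
Lemma~\ref{lem:SQ} calls for a bound on the probability that the output is close to uniform. In Ref.~\cite{SHHA} this comes from L\'evy's lemma on the whole group. For one layer, the distance need not concentrate at all, since it can depend strongly on a single gate. Nevertheless it rarely falls below the floor.

\begin{theorem}[Typical layers]\label{thm:typical}
There are absolute constants $C,c>0$ such that, in the setting of Theorem~\ref{thm:floor}, for all $t\ge0$ and $\xi\in(0,1)$,
\[
\Pr_V\big[T_t(P_{V\psi})\le e^{-t}-\xi\big]\le C\exp\big(-c\,\xi^{5/2}n^{1/6}\big).
\]
\end{theorem}

Thus, for every pure state, almost every product basis distinguishes it from the maximally mixed state with advantage at least $1/e-o(1)$. Here the cost of the classical decision rule is not counted, in contrast with the strong state complexity bounds of Ref.~\cite{SHHA}.

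\paragraph*{Orthogonal and symplectic layers.}
For the other two groups, the floor stays below the Haar value however many qubits there are. For gates on at most three qubits, an entire layer guarantees no more than one of its gates does.

\begin{theorem}[Orthogonal and symplectic floors]\label{thm:real}
Let $G\in\{SO,Sp\}$, let $b$ divide $n$, and put $d=2^b$.

\smallskip\noindent\textbf{(i)} We have $M_G(d)\le\fl_G(n,b)\le M_G(d^{\,d})<M_G$.

\smallskip\noindent\textbf{(ii)} If $b\le3$, then $\fl_G(n,b)=M_G(d)$.

\smallskip\noindent\textbf{(iii)} If $b\ge4$ and $n\ge3b$, then $\fl_{SO}(n,b)>M_{SO}(d)$.
\end{theorem}

Table~\ref{tab:floors} lists the values. The simplest extremal example is the real state $(\ket{{+i}}^{\otimes n}+\ket{{-i}}^{\otimes n})/\sqrt2$, where $\ket{{\pm i}}=(\ket0\pm i\ket1)/\sqrt2$. After planar rotations through angles $\theta_1,\dots,\theta_n$, its distance from uniformity is $\frac12|\cos(2\sum_j\theta_j)|$, which has mean $1/\pi$. This distance is below any given positive number with a probability independent of $n$. So Theorem~\ref{thm:typical} fails for $SO(2)$ gates even if $1/e$ is replaced by a smaller positive constant.

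\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccccc}
\toprule
$G$ & $b=1$ & $b=2$ & $b=3$ & Haar value $M_G$\\
\midrule
$SU$ & $1/e$ & $1/e$ & $1/e$ & $1/e\approx0.368$\\
$Sp$ & $\frac14$ & $(\frac34)^4\approx0.316$ & $(\frac78)^8\approx0.344$ & $1/e\approx0.368$\\
$SO$ & $\frac1\pi\approx0.318$ & $\frac{3\sqrt3}{4\pi}\approx0.413$ & $\frac{343\sqrt7}{640\pi}\approx0.451$ & $\sqrt{2/(\pi e)}\approx0.484$\\
\bottomrule
\end{tabular}
\caption{The limit of $\fl_G(n,b)$ as $n\to\infty$. The orthogonal and symplectic floors are exact for every $n$ divisible by $b$.}
\label{tab:floors}
\end{table}

\paragraph*{Entropy, heavy outputs and hardness of learning.}
Since Theorems~\ref{thm:floor} and~\ref{thm:typical} cover all thresholds, they control more than the total variation distance. Write $\sigma^z_S=\prod_{j\in S}\sigma^z_j$.

\begin{corollary}\label{cor}
Let $V$ be a layer of independent Haar-random $SU(2)$ gates.

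\smallskip\noindent\textbf{(i)} For every continuous convex function $\Phi:[0,\infty)\to\R$,
\[
\lim_{n\to\infty}\ \min_{\psi}\ \E\,\Phi(L)=\int_0^\infty\Phi(x)e^{-x}\,dx .
\]

\smallskip\noindent\textbf{(ii)} Fix $\xi>0$. For every pure state, with probability $1-\exp(-\Omega(n^{1/6}))$ over $V$, the $D/2$ likeliest outcomes have total probability at least $(1+\ln2)/2-\xi$.

\smallskip\noindent\textbf{(iii)} Draw $\ket\psi$ from any ensemble, independently of $V$, and put $\lambda=\max_{S\ne\emptyset}\E\big[\bra\psi V^\dagger\sigma^z_SV\ket\psi^2\big]$. Suppose that $\tau>0$ and $\xi\coloneqq1/e-\varepsilon-\tau>0$. A deterministic algorithm that $\varepsilon$-learns a $\beta$ fraction of the distributions $P_{V\psi}$ with $q$ many $\tau$-accurate queries satisfies
\[
q+1\ge\frac{\tau^2}{\lambda}\Big(\beta-C\exp\big(-c\,\xi^{5/2}n^{1/6}\big)\Big).
\]
If all $k$-qubit marginals of $\ket\psi$ are maximally mixed, then $\lambda\le(2/3)^{k+1}$.
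\end{corollary}

Taking $\Phi(x)=x\ln x$ in (i), the largest average entropy that a pure state can have in a random product basis is $n\ln2-(1-\gamma)+o(1)$, where $\gamma$ is Euler's constant. This average is the Wehrl entropy of $n$ qubits~\cite{MZ}, so random states maximize it up to $o(1)$. Part (iii) shows that the full accuracy range $\varepsilon+\tau<M_{SU}$ of Refs.~\cite{Nietner,SHHA} is available even when the input is known and only $n$ single-qubit gates are hidden.

\section{Discussion and future work}\label{sec:discussion}

We have shown that $M_{SU}$ is the asymptotic worst-case value for a single layer, whereas $M_{SO}$ and $M_{Sp}$ are not. The proof locates the difference. For complex gates, the mixed derivatives of our test functions form a positive semidefinite matrix, up to a diagonal term (Equation~\eqref{eq:hessu}). For real gates the Hessian also contains second derivatives of the amplitude, which have no sign. A symplectic circuit has complex states, but almost all of its gates are real, and for this question the gates decide.

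Our unitary bounds are asymptotic. Equation~\eqref{eq:floor} improves on $1/4$ only for $n\ge1800$, and we do not know whether the error $n^{-1/2}$ or the exponent $n^{1/6}$ is optimal. We have also not determined the orthogonal and symplectic floors for $b\ge4$. Finally, every mixture of exponential laws has a log-convex function $\Theta$. It would be interesting to know whether such mixtures, with a possible atom at zero, are the only limit laws of $L$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

Except in Section~\ref{app:real}, $V=g_1\otimes\dots\otimes g_n$ with independent Haar-random $g_j\in SU(2)$. We write $\E_S$ for the average over the gates in $S\subseteq[n]$ with the others fixed, and we omit braces around singletons.

\smallskip\noindent\textbf{Amplitudes.}
Let $\ket S$ be the basis vector with ones exactly on $S$. Put
\[
f_S=\sqrt D\,\bra SV\ket\psi,\qquad L=|f_\emptyset|^2,\qquad L_j=|f_j|^2 .
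\]
Every $|f_S|^2$ has mean one. Since $f_\emptyset$ is a nonzero real-analytic function on $SU(2)^n$, we have $L>0$ almost surely.

Let $j\notin S$ and fix all gates except $g_j$. The vector $(f_S,f_{S\cup j})$ is then uniform on a sphere in $\mathbb C^2$, and so
\begin{equation}\label{eq:avg}
\E_j|f_S|^2=\tfrac12\big(|f_S|^2+|f_{S\cup j}|^2\big).
\end{equation}
In particular, $N_j\coloneqq L+L_j$ does not depend on $g_j$, and $L$ is conditionally uniform on $[0,N_j]$. Let $H$ be continuously differentiable with $H(0)=0$. Integrating $\int_0^{N_j}H'(x)(N_j-x)^p\,dx$ by parts for $p=1,2$ gives
\begin{equation}\label{eq:onequbit}
\E_j[H'(L)L_j]=\E_j[H(L)],\qquad \E_j[H'(L)L_j^2]=2\,\E_j[H(L)L_j].
\end{equation}

\smallskip\noindent\textbf{Derivatives.}
For $a\in\{x,y,z\}$, define
\[
\nabla_j^aF=\frac{d}{ds}F(g_1,\dots,e^{is\sigma^a}g_j,\dots,g_n)\Big|_{s=0},\qquad
\partial_j=\tfrac12(\nabla_j^y-i\nabla_j^x),\qquad
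\db_j=\tfrac12(\nabla_j^y+i\nabla_j^x).
\]
These operators are derivations, those at different sites commute, and $\partial_j\overline F=\overline{\db_jF}$. By invariance of the Haar measure, each of them satisfies the integration by parts formula $\E[F\,\partial F']=-\E[F'\,\partial F]$.

On the vector $V\ket\psi$, the operators $\partial_j$ and $\db_j$ act as $\ket0\bra1$ and $-\ket1\bra0$ on qubit $j$. Hence, for $j\notin S$,
\[
\partial_jf_S=f_{S\cup j},\qquad\db_jf_S=0,\qquad\db_jf_{S\cup j}=-f_S.
\]
It follows that, for $j,l\notin S$,
\begin{equation}\label{eq:hess}
\partial_j|f_S|^2=f_{S\cup j}\overline{f_S},\qquad
\db_l\partial_j|f_S|^2=f_{S\cup j}\overline{f_{S\cup l}}-\delta_{jl}|f_S|^2 .
\end{equation}

\smallskip\noindent\textbf{Poincar\'e inequality.}
The Laplacian $-\sum_a(\nabla^a)^2$ on $SU(2)$ has eigenvalues $k(k+2)$ for integers $k\ge0$, so its spectral gap is $3$. Write $|\nabla_jF|^2=\sum_a(\nabla_j^aF)^2$ and $|\nabla F|^2=\sum_j|\nabla_jF|^2$. By tensorization, every real Lipschitz function $F$ satisfies
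\begin{equation}\label{eq:poincare}
\E_BF^2-(\E_BF)^2\le\frac13\,\E_B\sum_{j\in B}|\nabla_jF|^2\qquad\text{for all }B\subseteq[n].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:floor}}

Call a function $\chi:[0,\infty)\to[0,1]$ a \emph{step} if it is smooth, nondecreasing and zero near the origin. The main ingredient is the following inequality for neighbouring outcomes.

\begin{lemma}\label{lem:key}
Let $n\ge25$. For every step $\chi$ and every $i\in[n]$,
\[
\frac1{n-1}\sum_{j\ne i}\E[\chi'(L)L_iL_j]\le\E[\chi(L)L_i]+\frac4{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $\varphi(x)=\int_0^x\chi(s)\,ds/s$ and $u=\varphi(L)$. Since $x\varphi'(x)=\chi(x)$, the chain rule and Equation~\eqref{eq:hess} give
\begin{equation}\label{eq:hessu}
\db_l\partial_ju=\chi'(L)\,f_j\overline{f_l}-\delta_{jl}\,\chi(L).
\end{equation}
For $S\subseteq[n]\setminus i$, let $w_S=\E_SL_i$. This function has mean one, and by Equation~\eqref{eq:avg} it equals $2^{-|S|}\sum_{R\subseteq S}|f_{R\cup i}|^2$. For $j,l\notin S\cup i$, Equation~\eqref{eq:hess} therefore gives
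\[
\db_l\partial_jw_S=W_{jl}-\delta_{jl}w_S,\qquad
W_{jl}\coloneqq2^{-|S|}\sum_{R\subseteq S}f_{R\cup\{i,j\}}\overline{f_{R\cup\{i,l\}}}.
\]
The matrix $W$ is positive semidefinite, and $W_{jj}=2w_{S\cup j}-w_S$. Taking $l=j$ and using that $w_S$ is real, we get
\begin{equation}\label{eq:lap}
\db_j\partial_jw_S=\partial_j\db_jw_S=2(w_{S\cup j}-w_S).
\end{equation}
Let $c_k$ be the average of $\E[u\,w_S]$ over all $k$-element sets $S\subseteq[n]\setminus i$. We estimate the first difference, the second differences and the total increase of this sequence.

\smallskip\noindent\emph{First difference.}
By Equation~\eqref{eq:lap} and two integrations by parts, $2\E[u(w_j-w_\emptyset)]=\E[L_i\,\db_j\partial_ju]$. Equation~\eqref{eq:hessu} then shows that
\begin{equation}\label{eq:first}
2(c_1-c_0)=\frac1{n-1}\sum_{j\ne i}\E[\chi'(L)L_iL_j]-\E[\chi(L)L_i].
\end{equation}

\smallskip\noindent\emph{Second differences.}
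Let $|S|=k$, and let $j\ne l$ lie outside $S\cup i$. Applying Equation~\eqref{eq:lap} twice and commuting operators at different sites gives
\[
4\big(w_{S\cup\{j,l\}}-w_{S\cup j}-w_{S\cup l}+w_S\big)
=(\db_j\partial_j)(\partial_l\db_l)w_S=\db_j\partial_lW_{jl}.
\]
Multiply by $u$, integrate by parts twice, and use Equation~\eqref{eq:hessu}:
\begin{equation}\label{eq:bochner}
4\,\E\big[u\big(w_{S\cup\{j,l\}}-w_{S\cup j}-w_{S\cup l}+w_S\big)\big]
=\E\big[\chi'(L)\,\overline{f_j}\,W_{jl}\,f_l\big].
\end{equation}
The sum of the right-hand side over all $j,l\notin S\cup i$, including $j=l$, is nonnegative, because $\chi'\ge0$ and $W$ is positive semidefinite. Each diagonal term satisfies
\[
\E[\chi'(L)L_jW_{jj}]\le2\,\E[\chi'(L)L_j\,w_{S\cup j}]=2\,\E[\chi(L)\,w_{S\cup j}]\le2 .
\]
The equality is Equation~\eqref{eq:onequbit}, which applies because $w_{S\cup j}$ does not depend on $g_j$. There are $n-k-1$ diagonal terms and $(n-k-1)(n-k-2)$ others. Averaging Equation~\eqref{eq:bochner} over $j\ne l$ and over $S$ yields
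\begin{equation}\label{eq:second}
c_{k+2}-2c_{k+1}+c_k\ge-\frac1{2(n-k-2)}\ge-\frac1n\qquad\text{whenever }k+2\le\frac n2 .
\end{equation}

\smallskip\noindent\emph{Total increase.}
Let $L'$ be the value of $L$ after the gates in $S$ have been resampled independently. Then $\E[u\,w_S]=\E[L_i\,\E_Su]=\E[L_i\,\varphi(L')]$. Since $0\le\varphi'(x)\le1/x$ and $L\le N_i$,
\[
\varphi(L')-\varphi(L)\le\Big(\ln\frac{L'}{N_i}\Big)_++\ln\frac{N_i}{L}\le\frac{L'}{eN_i}+\ln\frac{N_i}{L}.
\]
Multiply by $L_i=N_i-L$ and take expectations. The ratio $L/N_i$ is uniform on $[0,1]$ and independent of $N_i$, so for every $k$,
\begin{equation}\label{eq:total}
c_k-c_0\le\frac{\E L'}e+\E N_i\int_0^1(1-s)\ln\frac1s\,ds=\frac1e+\frac32<2 .
\end{equation}

\smallskip
Now take $K=\lceil2\sqrt n\rceil$, which is at most $n/2$ because $n\ge25$. Summing Equation~\eqref{eq:second} twice and using Equation~\eqref{eq:total} gives
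\[
2\ge c_K-c_0\ge K(c_1-c_0)-\frac{K(K-1)}{2n}.
\]
Hence $2(c_1-c_0)\le4/K+(K-1)/n\le4/\sqrt n$. By Equation~\eqref{eq:first}, this is the claim.
\end{proof}

\begin{restated}{thm:floor}
For every pure state of $n$ qubits and all $t\ge0$, we have $\Theta_\psi(t)\ge e^{-t}-5/\sqrt n$. For $n\ge25$, the function $\Theta_\psi+5/\sqrt n$ is log-convex on $[0,\infty)$.
\end{restated}

\begin{proof}
The inequality is trivial for $n<25$, so let $n\ge25$. Put $\eta=5/\sqrt n$ and $\Gamma=\frac1n\sum_iL_i$. For a step $\chi$, let $I=\E\int_0^L\chi(x)\,dx$, and note that $I\le\E L=1$. Equation~\eqref{eq:onequbit} gives
\[
\E[\chi'(L)\Gamma]=\E\chi(L),\qquad\E[\chi(L)L_i]=I,\qquad\E[\chi'(L)L_i^2]=2I .
\]
Expanding $\Gamma^2$ and applying Lemma~\ref{lem:key} to the off-diagonal terms, we obtain
\[
\E[\chi'(L)\Gamma^2]\le\frac{n-1}n\Big(I+\frac4{\sqrt n}\Big)+\frac{2I}n\le I+\eta .
\]
The Cauchy--Schwarz inequality with weight $\chi'(L)$ now gives
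\begin{equation}\label{eq:CS}
\big(\E\chi(L)\big)^2=\big(\E[\chi'(L)\Gamma]\big)^2\le\E[\chi'(L)]\,(I+\eta).
\end{equation}

For $\delta>0$, choose a smooth nondecreasing function $\kappa$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. Put $F_\delta(t)=\E\int_{-\infty}^{L-t}\kappa(x)\,dx$. For $t\ge0$, the function $\chi(x)=\kappa(x-t)$ is a step, with $I=F_\delta(t)$, $\E\chi(L)=-F_\delta'(t)$ and $\E\chi'(L)=F_\delta''(t)$. Equation~\eqref{eq:CS} becomes
\[
(F_\delta')^2\le F_\delta''\,(F_\delta+\eta),
\]
which says that $\ln(F_\delta+\eta)$ is convex. Since $|F_\delta-\Theta_\psi|\le2\delta$, letting $\delta\to0$ shows that $\ln(\Theta_\psi+\eta)$ is convex.

Finally, $\Theta_\psi(0)=1$ and $\Theta_\psi(s)\ge\E(L-s)=1-s$. For $0<s<\min(t,1)$, convexity gives
\[
\frac1t\ln\frac{\Theta_\psi(t)+\eta}{1+\eta}\ge\frac1s\ln\frac{\Theta_\psi(s)+\eta}{1+\eta}\ge\frac{\ln(1-s)}s .
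\]
The right-hand side tends to $-1$ as $s\to0$. Hence $\Theta_\psi(t)+\eta\ge e^{-t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:typical}}

Fix $t$ and regard $T=T_t(P_{V\psi})$ as a Lipschitz function on $SU(2)^n$. We show that resampling a few gates restores the floor on average, and that $T$ usually has a small gradient. Together these facts force the lower tail to be small.

\begin{lemma}\label{lem:fibre}
For every nonempty $B\subseteq[n]$ and every choice of the gates outside $B$, we have $\E_BT\ge e^{-t}-5/\sqrt{|B|}$.
\end{lemma}

\begin{proof}
Apply the gates outside $B$ and measure those qubits. For each outcome $y$ of probability $p_y>0$, let $\ket{\psi_y}$ be the remaining state on $B$, and put $t_y=2^{|B|-n}t/p_y$. By Equation~\eqref{eq:excess}, $\E_BT=\sum_yp_y\Theta_{\psi_y}(t_y)$. Apply Theorem~\ref{thm:floor} to each $\ket{\psi_y}$. Since $\sum_yp_yt_y\le t$, Jensen's inequality gives $\sum_yp_ye^{-t_y}\ge e^{-t}$.
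\end{proof}

\begin{lemma}\label{lem:gradient}
Almost surely $|\nabla T|^2\le n$. Moreover, $|\nabla T|^2\le5n^{2/3}$ except with probability $\zeta\coloneqq\exp(-\frac23\lfloor n^{1/3}\rfloor)$.
\end{lemma}

\begin{proof}
For a pure state $\ket\vartheta$, define the covariance matrix
\[
\Sigma_{ja,la'}=\operatorname{Re}\langle\sigma_j^a\sigma_l^{a'}\rangle-\langle\sigma_j^a\rangle\langle\sigma_l^{a'}\rangle .
\]
Let $\Sigma_{jl}$ be its $3\times3$ blocks, and put $\omega(\vartheta)=\sum_{j\ne l}\|\Sigma_{jl}\|_2^2$, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Single-qubit gates multiply the blocks by rotations, so they preserve $\omega$. The diagonal blocks have operator norm at most one. Hence, for a real unit vector $h$ and $H=\sum_{j,a}h_{ja}\sigma_j^a$,
\begin{equation}\label{eq:var}
\Var_\vartheta H=h^{\mathsf T}\Sigma h\le1+\sqrt{\omega(\vartheta)}.
\end{equation}
The trace distance between $\ket\vartheta$ and $e^{isH}\ket\vartheta$ is at most $\|(e^{is(H-\langle H\rangle)}-1)\ket\vartheta\|\le|s|\sqrt{\Var_\vartheta H}$. If $H$ acts on one qubit, its variance is at most one. As $T_t$ is $1$-Lipschitz in total variation distance, this gives $|\nabla_jT|\le1$ and proves the first claim.

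For $R\subseteq[n]$, apply the gates in $R$ and measure those qubits. Let $p_y$ and $\ket{\psi_y}$ be the outcome probabilities and the remaining states. Put $\Omega_R=\sum_yp_y\,\omega(\psi_y)$, which depends only on the gates in $R$. If $H$ is supported outside $R$, then $e^{isH}$ leaves every $p_y$ unchanged. By Equation~\eqref{eq:var}, it changes $T$ by at most $|s|\sum_yp_y(1+\sqrt{\omega(\psi_y)})^{1/2}$. Jensen's inequality gives $\sum_{j\notin R}|\nabla_jT|^2\le1+\sqrt{\Omega_R}$. Thus, wherever $T$ is differentiable,
\begin{equation}\label{eq:grad}
|\nabla T|^2\le|R|+1+\sqrt{\Omega_R}\qquad\text{for every }R\subseteq[n].
\end{equation}

To find a good set $R$ we use the conditioning argument of Refs.~\cite{RT,BH}. Measure the qubits of $\ket\psi$ in a uniformly random order, along independent uniformly random axes, and let $R_k$ consist of the first $k$ qubits measured. Let $\mathbf m_l$ be the current Bloch vector of qubit $l$. The potential $\sum_l|\mathbf m_l|^2$ always lies in $[0,n]$.

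Suppose that qubit $j$ is measured next, along the axis $\nu$, with outcome $o=\pm1$. Its own term rises to one, and the terms of previously measured qubits stay at one. For any other qubit $l$, the new Bloch vector $\mathbf m_l'$ satisfies $\E_o\mathbf m_l'=\mathbf m_l$ and $\E_o[o\,(\mathbf m_l'-\mathbf m_l)]=\Sigma_{lj}\nu$. Therefore
\[
\E_o|\mathbf m_l'|^2-|\mathbf m_l|^2=\E_o|\mathbf m_l'-\mathbf m_l|^2\ge|\Sigma_{lj}\nu|^2,
\]
and the right-hand side has average $\frac13\|\Sigma_{lj}\|_2^2$ over $\nu$. Summing over $l$ and averaging over $j$ shows that step $k+1$ raises the expected potential by at least $\E\Omega_{R_k}/(3n)$. Hence $\sum_{k=0}^{n-1}\E\Omega_{R_k}\le3n^2$, and some integer $0\le k\le n^{2/3}$ has $\E\Omega_{R_k}\le3n^{4/3}$.

For a set $R$ of this size, let $\pi(R)$ be the probability over the gates that $\Omega_R\le9n^{4/3}$. By Markov's inequality, the average of $\pi(R)$ is at least $2/3$. Choosing $N=\lfloor n^{1/3}\rfloor$ disjoint $k$-element sets at random, we see that some such family $R^1,\dots,R^N$ has $\sum_a\pi(R^a)\ge2N/3$. The corresponding events depend on disjoint sets of gates. They all fail with probability $\prod_a(1-\pi(R^a))\le\zeta$. If one of them holds, Equation~\eqref{eq:grad} gives $|\nabla T|^2\le5n^{2/3}$.
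\end{proof}

\begin{restated}{thm:typical}
There are absolute constants $C,c>0$ such that $\Pr[T\le e^{-t}-\xi]\le C\exp(-c\,\xi^{5/2}n^{1/6})$ for every pure state, all $t\ge0$ and all $\xi\in(0,1)$.
\end{restated}

\begin{proof}
Write $\mu(s)=\Pr[T<s]$. The claimed bound is continuous in $\xi$, so it suffices to prove it for $\mu(e^{-t}-\xi)$. We may assume that $e^{-t}>\xi$. Put $k=\lceil100/\xi^2\rceil\le101/\xi^2$. If $k>n$, then $\xi^{5/2}n^{1/6}\le101^{1/6}$, and the claim holds for large enough $C$. So assume that $k\le n$.

Let $0\le s\le e^{-t}-3\xi/4$ and $F=(s-T)_+$. Fix a $k$-element set $B$ and the gates outside it. Lemma~\ref{lem:fibre} and $T\le1$ give
\[
e^{-t}-\xi/2\le\E_BT\le s+\Pr\nolimits_B[T>s].
\]
Thus $F$ vanishes with conditional probability at least $\xi/4$. By the Cauchy--Schwarz inequality, $(\E_BF)^2\le(1-\xi/4)\E_BF^2$. Equation~\eqref{eq:poincare} now gives
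\[
\E_BF^2\le\frac4{3\xi}\,\E_B\sum_{j\in B}|\nabla_jF|^2 .
\]
Average over the remaining gates and over $B$. Since $|\nabla F|=|\nabla T|\mathbf 1_{T<s}$ almost everywhere, Lemma~\ref{lem:gradient} yields
\[
\E F^2\le\frac{4k}{3\xi n}\big(5n^{2/3}\mu(s)+n\zeta\big)\le\frac{675}{\xi^3n^{1/3}}\big(\mu(s)+n^{1/3}\zeta\big).
\]
Define $\delta>0$ by $\delta^2=1350/(\xi^3n^{1/3})$. Since $\delta^2\mu(s-\delta)\le\E F^2$, we conclude that
\[
\mu(s-\delta)\le\tfrac12\mu(s)+\tfrac12n^{1/3}\zeta .
\]
Start at $s=e^{-t}-3\xi/4$ and apply this $J=\lfloor\xi/(4\delta)\rfloor$ times. We obtain $\mu(e^{-t}-\xi)\le2^{-J}+n^{1/3}\zeta$. The claim follows because $J\ge\xi^{5/2}n^{1/6}/147-1$ and $n^{1/3}\zeta=O(\exp(-n^{1/6}))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}

We first record the Haar values. The variable $X_r/r$ has the law $\mathrm{Beta}(\alpha,\alpha')$, with $\alpha=\frac12\dim_\R\F$ and $\alpha'=\alpha(r-1)$. The derivative of $x^\alpha(1-x)^{\alpha'}$ is $\alpha(1-rx)x^{\alpha-1}(1-x)^{\alpha'-1}$. Integrating it over $[1/r,1]$ gives
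\[
M_{SO}(r)=\frac{2\,(1-1/r)^{(r-1)/2}}{\sqrt r\;\mathrm B\big(\frac12,\frac{r-1}2\big)},\qquad
M_{Sp}(r)=M_{SU}(r)=\Big(1-\frac1r\Big)^r,
\]
where $\mathrm B$ is the beta function. The entries of Table~\ref{tab:floors} are the cases $r=2,4,8$.

\begin{lemma}\label{lem:jensen}
Let $Z\ge0$ have mean one and be independent of $X_r$. Then $\E(ZX_r-1)_+\ge M_G(r)$, with equality only if $Z=1$ almost surely. Consequently $M_G(r)$ is increasing in $r$, and $M_G(r)<M_G$.
\end{lemma}

\begin{proof}
The function $z\mapsto\E(zX_r-1)_+$ is convex, with derivative $\E[X_r\mathbf 1_{zX_r>1}]$. This derivative is strictly increasing near $z=1$, since $X_r$ has a positive density on $(0,r)$. The function therefore meets its tangent at $z=1$ only there, which proves the first claim.

For the second, take a Haar-random vector of larger dimension, or a Gaussian vector. The direction of its first $r$ coordinates is uniform and independent of their norm, and this norm is not constant. Its first squared coordinate, scaled to have mean one, thus has the form $ZX_r$ with $Z$ nonconstant.
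\end{proof}

\begin{restated}{thm:real}
For $G\in\{SO,Sp\}$ and $d=2^b$, we have $M_G(d)\le\fl_G(n,b)\le M_G(d^{\,d})<M_G$. The first inequality is an equality if $b\le3$. It is strict if $G=SO$, $b\ge4$ and $n\ge3b$.
\end{restated}

\begin{proof}
Let $\ell=n/b$, and let $v_j$ be the first row of the $j$-th gate, written as a column. These vectors are independent. The vector $v_1$ is uniform on the unit sphere of $\F^d$, and the others are uniform on the unit sphere of $\R^d$. For $\psi\in\F^D$, put
\begin{equation}\label{eq:form}
f=\sqrt D\,(v_1\otimes\dots\otimes v_\ell)^{\mathsf T}\psi .
\end{equation}
Then $\E|f|^2=\|\psi\|^2$. For a unit vector $\psi$, Equation~\eqref{eq:Theta} gives $\E\,\dTV(P_{V\psi},\U)=\E(|f|^2-1)_+$.

\smallskip\noindent\emph{Lower bound.}
Write $f=\sqrt d\,v_1^{\mathsf T}a$, where $a=a(v_2,\dots,v_\ell)\in\F^d$ is multilinear. Conditioning on $v_2,\dots,v_\ell$ shows that $|f|^2$ has the law of $ZX_d$, with $Z=\|a\|^2$ independent of $X_d$ and $\E Z=1$. Lemma~\ref{lem:jensen} gives $\fl_G(n,b)\ge M_G(d)$.

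Suppose that equality holds for $G=SO$ and $\ell\ge3$. For a minimizing state, Lemma~\ref{lem:jensen} and continuity give $\|a\|=1$ for all unit vectors $v_2,\dots,v_\ell$. Fixing $v_4,\dots,v_\ell$, we obtain a bilinear map $\R^d\times\R^d\to\R^d$ that multiplies Euclidean norms. By Hurwitz's theorem~\cite{Hurwitz}, such a map exists only for $d\in\{1,2,4,8\}$. This proves (iii).

\smallskip\noindent\emph{Upper bound.}
Let $r=d^s$ for an integer $s\ge1$. Suppose that there is a linear map $A:\R^d\to\R^{r\times r}$ that takes unit vectors to orthogonal matrices. We claim that $\fl_G(n,b)\le M_G(r)$.

If $\ell\le s$, this follows from $\fl_G(n,b)\le M_G(D)$ and Lemma~\ref{lem:jensen}. Otherwise, put
\[
w=A(v_\ell)\cdots A(v_{s+1})\,(v_1\otimes\dots\otimes v_s)\in\F^r .
\]
This is always a unit vector. Moreover $\E\,ww^\dagger=\mathbb I_r/r$, since this holds for $v_1\otimes\dots\otimes v_s$ and is preserved by independent orthogonal matrices. For a unit vector $y\in\F^r$, the function $\sqrt r\,y^{\mathsf T}w$ is $\F$-linear in $v_1$, linear in each other $v_j$, and has mean squared modulus one. It therefore has the form~\eqref{eq:form} for a state $\psi_y\in\mathcal S_G$.

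Now choose $y$ uniformly at random. For every fixed $w$, the variable $r|y^{\mathsf T}w|^2$ has the law of $X_r$. Hence $\E_y\E_V\dTV(P_{V\psi_y},\U)=M_G(r)$, and some $y$ proves the claim.

For $d=2,4,8$, take $s=1$ and let $A(v)$ be left multiplication by $v$ in the complex numbers, the quaternions or the octonions. This proves (ii).

For general $d$, take $s=d$. On $\R^r=(\R^2)^{\otimes bd}$, consider
\[
J_k=(\sigma^z)^{\otimes(k-1)}\otimes i\sigma^y\otimes\mathbb I,\qquad1\le k\le d-1.
\]
These matrices are real and antisymmetric, they anticommute, and they square to $-\mathbb I$. So $A(x)=x_0\mathbb I+\sum_{k\ge1}x_kJ_k$ satisfies $A(x)^{\mathsf T}A(x)=\|x\|^2\mathbb I$. Together with Lemma~\ref{lem:jensen}, this proves (i).
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
\textbf{(i)} Let $\rho$ be the second derivative of $\Phi$, a positive measure on $(0,\infty)$, and let $a$ be the left derivative of $\Phi$ at $1$. Then
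\[
\Phi(x)=\Phi(1)+a(x-1)+\int_{(0,1)}(t-x)_+\,d\rho(t)+\int_{[1,\infty)}(x-t)_+\,d\rho(t).
\]
Since $\E L=1$, it follows that
\[
\E\,\Phi(L)=\Phi(1)+\int\big(\Theta_\psi(t)-(1-t)_+\big)\,d\rho(t),
\]
and the integrand is nonnegative. For an exponential variable of mean one, the same formula holds with $e^{-t}$ in place of $\Theta_\psi(t)$. Theorem~\ref{thm:floor} and Fatou's lemma give the lower bound along any sequence of states. Averaging over Haar-random $\ket\psi$ replaces $\Theta_\psi(t)$ by $(1-t/D)_+^D\le e^{-t}$, which gives the upper bound.

\smallskip\noindent\textbf{(ii)} We may assume that $\xi<1$. Let $t^*/D$ be the $(D/2)$-th largest value of $P=P_{V\psi}$. Then $t^*\le2$, and the $D/2$ likeliest outcomes have total probability $T_{t^*}(P)+t^*/2$. Apply Theorem~\ref{thm:typical} with $\xi/2$ at each point of a grid in $[0,2]$ with spacing at most $\xi/4$. Both $T_t$ and $e^{-t}$ are $1$-Lipschitz in $t$. By a union bound, $T_t(P)\ge e^{-t}-\xi$ on all of $[0,2]$ with the stated probability. Finally, the minimum of $e^{-t}+t/2$ is $(1+\ln2)/2$.

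\smallskip\noindent\textbf{(iii)} Theorem~\ref{thm:typical} with $t=1$, applied to each $\ket\psi$, bounds the quantity $\mathfrak u$ of Lemma~\ref{lem:SQ}. To bound $\mathfrak f$, put $z_S=\bra\psi V^\dagger\sigma^z_SV\ket\psi$ and expand a query in parity functions:
\[
\E_P\phi-\E_\U\phi=\sum_{S\ne\emptyset}\hat\phi(S)\,z_S,\qquad\sum_S\hat\phi(S)^2\le1 .
\]
Replacing $g_j$ by $i\sigma^xg_j$ preserves the law of $V$, and it flips the sign of $z_S$ exactly when $j\in S$. Hence $\E[z_Sz_{S'}]=0$ for $S\ne S'$, and the sum has mean square at most $\lambda$. Markov's inequality gives $\mathfrak f\le\lambda/\tau^2$, and Lemma~\ref{lem:SQ} gives the query bound.

For the last statement, averaging over the gates gives $\E_Vz_S^2=3^{-|S|}\sum_\sigma\bra\psi\sigma\ket\psi^2$, where $\sigma$ runs over the Pauli strings with support exactly $S$. The sum is at most $2^{|S|}$ times the purity of the marginal on $S$, and it vanishes if that marginal is maximally mixed. Hence $\lambda\le(2/3)^{k+1}$.
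\end{proof}

\end{document}
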